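# A Polynomial-Time Approximation Scheme for Fast Deployment of Arbitrarily Heterogeneous UAVs with ε Outage

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhang and Duan asked how quickly UAVs that differ in initial location, flying speed, operating altitude and coverage radius can cover a target area. They proved that minimizing the maximum delay (min-max) and minimizing the total delay (min-sum) are NP-hard. Their algorithms need a common origin or a prescribed order of the UAVs, and their guarantees for a planar target also need equal radii.

This paper removes all of these assumptions at the price of an arbitrarily small uncovered fraction of the target, called the outage. The target is a segment, a rectangle, or a box in any fixed dimension, and the UAVs hover above it. For every fixed $\epsilon>0$ and either objective, we give a deterministic polynomial-time algorithm that covers all but an $\epsilon$ fraction of the target, with delay at most $1+\epsilon$ times the optimal delay for full coverage. It enlarges no radius, adds no UAV, and needs no bound on the ratios between speeds or between radii. It also handles any required coverage level, and both delay constraints at once.

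The outage cannot be avoided. With full coverage, both problems are NP-hard to approximate within any constant, even on a segment and even if all radii may be enlarged by any constant factor.

## I. Introduction

When ground base stations fail or are overloaded, UAVs can restore wireless service, and the main concern is how soon they are in position. Zhang and Duan [1] formulated this as two optimization problems. The min-max problem minimizes the time at which the last UAV arrives, and the min-sum problem minimizes the total flying time. Their model is distinguished by heterogeneity: every UAV has its own station, speed, altitude and radius.

The fully heterogeneous problem has remained without a satisfactory algorithm. On a line, [1] treats UAVs that share a station or keep their initial order. For a planar target with different radii, it replaces every radius by the smallest one and evaluates the result by simulation. One can instead fix a deadline and apply general submodular maximization [6]. Even when the fleet can cover everything, this guarantees only a fraction $1-1/e\approx63\%$ of the target. We know of no better guarantee for arbitrary radii and speeds.

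The difficulty is that each UAV has two unrelated length scales: its radius and the distance it can afford to fly. With $n$ UAVs, each ranges over $\Theta(\log n)$ relevant scales. A small part of the target can therefore be reached by $\Theta(\log^2 n)$ kinds of UAV, and a dynamic program with a counter for each kind is not polynomial.

*The main contributions are as follows.*

- *Hardness of full coverage (Section IV).* Unless P = NP, neither delay objective has a constant-factor approximation, even when the algorithm may multiply every radius by a constant (Theorem 1).
- *Reduction of heterogeneity (Section V).*
  - We select a subfleet whose total footprint is a constant multiple of the target's volume and which contains a near-optimal solution.
  - We show that a mixture of many different small radii can replace larger UAVs of the same total footprint. This leaves a constant number of UAV groups at each cell of a hierarchical partition.
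- *Approximation scheme for both objectives (Section VI).*
  - We give a polynomial-size linear program whose rounding error does not grow with the number of scales.
  - For a box in fixed dimension and any fixed $\epsilon$, we meet a deadline and a total-delay budget within a factor $1+\epsilon$, while losing at most an $\epsilon$ fraction of the target against the optimum (Theorem 2). Both the min-max and the min-sum problem thus have approximation schemes with $\epsilon$ outage (Corollary 1).

The coverage error is additive. The exponent of the running time is $2^{\mathrm{poly}(1/\epsilon)}$, so this is a result on approximability and not a practical procedure.

## II. Related Work

Full coverage of a segment by mobile sensors is known as barrier coverage. For equal speeds and sensors starting on the line, Chen et al. [2] solve the min-max problem exactly. For different radii and starting points in the plane, Dobrev et al. [3] prove NP-hardness, and Guo and Shen [4] give approximation algorithms. For the min-sum problem on a line, Gaspers et al. [5] obtain a ratio linear in $r_{\max}/r_{\min}$ and show that this dependence is nearly necessary. They leave open the weighted case, which corresponds to different speeds. None of these results treats a planar target.

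For partial coverage under a deadline, choosing one position per UAV is a partition matroid constraint, so the $1-1/e$ guarantee of [6] applies after discretization. Liang et al. [7] obtain this ratio for point targets and a limit on movement. Chen et al. [8] give an approximation scheme for the total movement needed to cover point targets from base stations.

Approximation schemes are also known for *selecting* among objects at fixed positions. Chaplick et al. [9] use local search under a cardinality constraint. Closest to our work, Bhore, Chan and Manurangsi [10] maximize the volume of a union of fat objects under one budget, with a multiplicative guarantee. Mobility adds $n$ further constraints, since each UAV occupies only one of its possible positions. Most of our proof deals with these constraints.

Several ingredients are borrowed. Shifted hierarchical partitions are standard [11], and [10] also rounds objects to their cells. Lemma 4 adapts linear grouping from bin packing [12]. Filling space with balls of many sizes is a classical idea, as in the Swiss cheese construction of [13]. Top-down rounding on trees goes back to [14]. Bamas, Li and Rohwedder [15] apply it to general dynamic programs with packing constraints, losing a polylogarithmic factor in quasi-polynomial time. The load labels and short encodings of Section VI are what give us loss $\epsilon$ in polynomial time. Theorem 1 combines the firefighter reduction of Chakrabarty, Goyal and Krishnaswamy [16] with a Whitney decomposition.

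## III. System Model and Problem Formulation

Fix a dimension $d\ge1$. The target is the box $A=\prod_{j=1}^d[0,a_j]$, with arbitrary positive side lengths. The line and the rectangle of [1] are the cases $d=1$ and $d=2$.

UAV $i\in\{1,\dots,n\}$ has an initial ground location $x_i\in\mathbb R^d$, a radius $r_i>0$, an altitude $h_i\ge0$ and a speed $v_i>0$. All data are rational.

A *deployment* consists of a set $I$ of dispatched UAVs and a position $y_i\in A$ for each $i\in I$. The other UAVs stay on the ground and incur no delay. A dispatched UAV covers the closed ball $B(y_i,r_i)$ and has delay
$$T_i(y_i)=\frac{\sqrt{\|y_i-x_i\|^2+h_i^2}}{v_i}.$$
The function $T_i$ is $(1/v_i)$-Lipschitz.

We allow a demand density $f:A\to[0,1]$, extended by zero outside $A$. Its integral over any rational box must be rational and computable in polynomial time. The *coverage* of a deployment is
$$\mathrm{cov}=\frac1{\mathrm{vol}(A)}\int_{\bigcup_{i\in I}B(y_i,r_i)}f .$$

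For an attainable coverage level $\alpha$, the min-max and min-sum problems are
$$T^*(\alpha)=\min_{\mathrm{cov}\ge\alpha}\ \max_{i\in I}T_i(y_i),\qquad \Gamma^*(\alpha)=\min_{\mathrm{cov}\ge\alpha}\ \sum_{i\in I}T_i(y_i).\tag{1}$$
The problems of [1] have $f\equiv1$ and $\alpha=1$.

To treat both objectives together, let $\mathrm{OPT}(T,\Gamma)$ be the largest coverage of a deployment with maximum delay at most $T$ and total delay at most $\Gamma$.

**Table I. Notation used in Sections V and VI.**

| Notation | Meaning |
|---|---|
| $L$ | Deepest level at which UAVs are placed |
| $K=2^b$ | Number of pixels in a cell |
| $\ell_i,\ m_i$ | Level and mass of UAV $i$ |
| $R_i,\ g_i$ | Home cell of UAV $i$ and its level |
| $p_i$ | Tariff of UAV $i$ (cost per unit of mass) |
| $\mu_\rho$ | Capacity of resource $\rho$ |
| $W$ | Bound on the weight of a history |

## IV. Hardness of Full Coverage

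It is natural to hope that slightly larger radii make full coverage tractable. The next theorem rules this out.

**Theorem 1.** *Fix integers $d,C\ge1$ and let $A=[0,1]^d$. It is NP-hard to distinguish the following cases.*

1. *Some deployment covers $A$ with total delay, and hence maximum delay, at most $1$.*
2. *Every deployment with $A\subseteq\bigcup_{i\in I}B(y_i,Cr_i)$ has maximum delay, and hence total delay, greater than $C$.*

*Proof.* See Appendix A. ∎

The hard instances have exponentially large ratios of radii and of speeds, and their difficulty is concentrated in a set of tiny volume. We now show that giving up a small volume makes every instance tractable.

## V. Problem Reformulation

Fix $T,\Gamma>0$, and let $\epsilon\le1/4$ be a power of $1/2$. The notation $O(\cdot)$ hides factors depending only on $d$. A *constant* is a quantity bounded by $2^{\mathrm{poly}(1/\epsilon)}$ for fixed $d$. Set
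$$b=d\Big\lceil\log_2\frac{4d}{\epsilon^2}\Big\rceil,\quad K=2^b,\quad \theta=\frac{\epsilon^2}K,\quad c=d\Big\lceil\log_2\frac{2dK}{\epsilon^3}\Big\rceil,\quad L=\Big\lceil\log_2\frac n\epsilon\Big\rceil .$$
Then $c\ge b$, and both $K$ and $2^c$ are polynomial in $1/\epsilon$.

### A. Discretization of positions and delays

**Cells.** For a shift $\sigma\in\prod_j[0,a_j)$, let $\Omega=\prod_j[-\sigma_j,2a_j-\sigma_j)$. This box contains $A$ and is the only cell of level $0$. The cells of level $\ell+1$ arise by halving each cell of level $\ell$ along its longest side, with ties broken by the least axis index. All cells are half-open.

We normalize volumes $|\cdot|$ and integrals so that $|\Omega|=1$. A cell of level $\ell$ then has volume $2^{-\ell}$, and $|A|=2^{-d}$.

Let $\Delta_\ell$ be the longest side at level $\ell$. It is nonincreasing, and $\Delta_{\ell+d}\le\Delta_\ell/2$. Axis $j$ is *cut at level $\ell$* if it was halved in one of the first $\ell$ steps. In that case the side along $j$ lies between $\Delta_{\ell-1}/2$ and $a_j$.

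For $w>0$, let $\mathrm{lev}(w)$ be the least $\ell$ with $\Delta_\ell\le2w/\epsilon$. This does not depend on $\sigma$. The definitions give two facts.

- **(F1)** At level $\mathrm{lev}(w)$, the side along any cut axis $j$ lies in $(w/\epsilon,a_j]$.
- **(F2)** Cells of level $\mathrm{lev}(w)+b$ have diameter at most $\epsilon w/2$. Cells of level $\mathrm{lev}(w)+c$ have diameter at most $\theta w$.

**Slots.** The *level* of UAV $i$ is $\ell_i=\mathrm{lev}(r_i)$. We discard the UAVs with $\ell_i>L$. Let
$$A_i=\{y\in\mathbb R^d:\ 0\le y^{(j)}\le a_j\text{ for every axis }j\text{ not cut at level }\ell_i\}\supseteq A .$$

The *pixels* of a cell are its $K$ subcells lying $b$ levels lower. Let $Q$ be a cell of level $\ell_i$, and let $P$ be a pixel of $Q$ that meets $A_i$. Define $U_i(P)$ as the union of the pixels $P'$ of $Q$ such that every point of $P'$ is within $r_i$ of every point of $P$. By (F2), $P\subseteq U_i(P)$.

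Cells of one level differ by translations along cut axes. Hence the partial map $P\mapsto U_i(P)$ is the same in all cells of level $\ell_i$, up to translation. The *type* of $i$ is its level together with this map. There is a constant number of types per level.

A *slot* is a type together with a pixel $P$ on which the type's map is defined. The slot has a *cell* $Q$ and a *region* $U=U_i(P)\subseteq Q$. Every cell has a constant number of slots.

The *mass* of a type is the largest volume of one of its regions. UAVs and slots inherit the mass of their type, and $m_i$ denotes the mass of UAV $i$. Every slot of mass $m$ satisfies
$$|Q|/K\le|U|\le m\le|Q|.\tag{2}$$

**Homes and tariffs.** Put
$$\tau_i=\min\{T,\Gamma m_i/\epsilon\},\qquad w_i=v_i\tau_i,\qquad g_i=\mathrm{lev}(\max\{w_i,r_i\})\le\ell_i .$$
Let $\bar x_i$ be the point of $A$ nearest to $x_i$. The *home* $R_i$ is the cell of level $g_i$ containing $\bar x_i$. The *zones* of $i$ are the subcells of $R_i$ of level $\min\{g_i+c,\ell_i+b\}$.

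For a zone $Z$ meeting $A_i$, let $t_i(Z)$ be the minimum of $T_i$ on $\overline Z\cap A_i$. If $t_i(Z)\le\tau_i$, the *tariff* $p_i$ takes on $Z$ the value
$$\frac{t_i(Z)+\theta\tau_i}{\Gamma m_i},\quad\text{rounded up to a multiple of }\epsilon/K.$$
Everywhere else $p_i=\infty$.

Finite tariff values are at most $3/\epsilon$. The function $p_i$ is constant on each cell of level $g_i+c$ and on each cell of level $\ell_i+b$. In particular, each home admits only a constant number of tariffs.

**Assignments.** An *assignment* gives some UAVs one slot each. The slot of UAV $i$ must have the type of $i$, and its pixel $P$ must satisfy $p_i(P)<\infty$. This pair costs $p_i(P)m_i$. The *cost* of an assignment is the sum of the costs of its pairs. Its *value* is the integral of $f$ over the union of its regions. Since $f\le1$, losing a set of volume $\beta$ reduces the value by at most $\beta$.

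Any family of slots can be *trimmed*. Order the slots by nondecreasing level. The *fresh part* of a slot is its region minus all earlier regions, and it is a union of pixels of the slot's cell. Delete the slots whose fresh part is empty. The union of the regions is unchanged. The remaining slots are distinct and have disjoint fresh parts, each containing a pixel. Hence
$$\sum_{\text{slots}}m\ \le\ \sum_{\text{slots}}|Q|\ \le\ K.\tag{3}$$

The first lemma below is a standard kind of volume estimate, proved here for completeness. The second relates assignments to deployments.

**Lemma 1.** *If finitely many balls have their centers in $A$, then multiplying all radii by $1-\epsilon$ uncovers at most a fraction $d\epsilon$ of $A$.*

**Lemma 2.**

*(a) For every shift, an assignment of value $V$ and cost $C$ yields in polynomial time a deployment with maximum delay at most $(1+\epsilon)T$, total delay at most $C\Gamma$, and coverage at least $2^dV-2d\epsilon$.*

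*(b) For some shift in which each $\sigma_j$ is a multiple of $4^{-L}a_j$, there is an assignment of cost at most $1+2\epsilon$ and value at least $2^{-d}\mathrm{OPT}(T,\Gamma)-O(\epsilon)$.*

*Proof of Lemmas 1 and 2.* See Appendix B. ∎

### B. Selection of a subfleet with bounded mass

Our later errors are proportional to the mass of all available UAVs, which may be of order $n$. We first reduce this mass to a constant.

**Lemma 3.** *One can compute in polynomial time a set $S$ of UAVs of constant total mass with the following property. For every assignment there is an assignment that uses only $S$, costs no more, and has value smaller by at most $3\epsilon$.*

*Proof.* See Appendix C. ∎

### C. Grouping of UAVs with different radii

Let $M=2/\epsilon+\sum_{i\in S}m_i$ and $\delta=\epsilon/(6KbM)$. A *pool* is a maximal set of UAVs of $S$ with the same home and the same tariff. A pool can still contain $\Theta(\log n)$ levels.

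Consider a pool of mass $\mu$ whose home has level $g$. Call a level $\ell\ge g$ *heavy* if $\ell<g+c$, or if the pool's UAVs of level $\ell$ have total mass above $\delta^2\mu$. The other levels are *light*. We split the pool into nonempty *groups* of two kinds.

- For each type at a heavy level, the pool's UAVs of that type form an *exact group*.
- We scan the light levels in increasing order, adding whole levels to the current *mixed group*. We close this group as soon as its mass reaches $\delta\mu$.

There are at most $c+\delta^{-2}$ heavy levels and at most $1/\delta+1$ mixed groups. So every cell is the home of a constant number of groups. The *capacity* $\mu_G$ of a group $G$ is its total mass.

A *request* is a pair $(G,s)$ such that the type of slot $s$ occurs in $G$, and the tariff of $G$ is finite on the pixel of $s$. The cell of $s$ then lies in the home of $G$. The request costs this tariff value times the mass of $s$.

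A *layout* is a set of requests. Its cost and value are defined as for assignments. The *load* $X_G$ is the total mass of the requests to $G$. A trimmed assignment using only $S$ gives a layout with $X_G\le\mu_G$ for every $G$.

A layout may ask a mixed group for many more UAVs of one type than the group contains. The next lemma repairs this by filling the requested area with the next finer group. Write $z^+=\max\{z,0\}$.

**Lemma 4.** *A layout of value $V$ can be converted in polynomial time into an assignment of no greater cost and of value at least $V-\sum_G(X_G-\mu_G)^+-\epsilon$.*

*Proof.* See Appendix D. ∎

## VI. Optimization of the Min-Max and Min-Sum Deployment Problems

Call every group a *resource*. Add one more resource, the *budget*, with home $\Omega$ and capacity $(1+2\epsilon)/\epsilon$. Each request loads the budget by its cost divided by $\epsilon$.

The capacities $\mu_\rho$ of all resources sum to at most $M$. Let the constant $k$ bound the number of resources with a common home. Let $V^*\ge0$ be the largest value of a layout whose loads satisfy $X_\rho\le\mu_\rho$ for all $\rho$.

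### A. Linear programming over short histories

Put $\eta=\epsilon/(2M)$. For $t\ge1$, define the unit
$$u_{\rho,t}=\eta^2\mu_\rho(2/3)^t .$$
We record the load of $\rho$ in a cell $t$ levels below its home in multiples of $u_{\rho,t}$. These units are summable in $t$, which will bound the rounding error. They also shrink more slowly than cell volumes, so most cells far below the home record zero.

A *plan* for a cell $Q$ of level at most $L$ has two parts:

- a set of requests whose slots have cell $Q$;
- if $Q$ has level less than $L$, an integer *label* $\lambda_\rho(Q')\ge0$ for each child $Q'$ of $Q$ and each resource $\rho$ whose home contains $Q$.

A request has *weight* $t+1$ if its group's home is $t$ levels above $Q$. A label has weight $t\lambda_\rho(Q')$ if the home of $\rho$ is $t\ge1$ levels above $Q'$. The weight of a plan is the sum of these weights.

A *history at $Q$* is a sequence of plans, one for each cell on the path from $\Omega$ to $Q$, of total weight at most
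$$W=(L+1)(K+24k/\eta^2)/\epsilon .$$
Write $H'\succeq H$ if $H'$ equals $H$ or extends it to a subcell.

Let $\mathrm{load}_\rho(H)$ be the load that the last plan of $H$ puts on $\rho$. Let $\mathrm{gain}(H)$ be the integral of $f$ over the points covered by the last plan of $H$ and by no earlier plan of $H$. Suppose one history is chosen at every cell, each extending the one at its parent. Then the gains add up to the value of the resulting layout, since a covered point is counted exactly at the largest cell whose plan covers it.

The linear program has a variable $\xi_H\ge0$ for each history. With the abbreviation
$$Y_\rho(H)=\sum_{H'\succeq H}\xi_{H'}\,\mathrm{load}_\rho(H'),$$
it maximizes $\sum_H\xi_H\,\mathrm{gain}(H)$ subject to three families of constraints.

First, for every history $H$ at a cell of level less than $L$, and every child $Q'$ of that cell,
$$\sum_{H'\text{ at }\Omega}\xi_{H'}=1,\qquad \sum_{H'\succeq H,\ H'\text{ at }Q'}\xi_{H'}=\xi_H .\tag{4}$$

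Second, for every resource $\rho$ and every history $H$ at its home,
$$Y_\rho(H)\le\mu_\rho\,\xi_H .\tag{5}$$

Third, let $H$ be a history at a subcell $Q$ lying $t\ge1$ levels below the home of $\rho$. Let $\lambda=\lambda_\rho(Q)$ be the label in the next-to-last plan of $H$. Then
$$\lambda\,u_{\rho,t}\,\xi_H\le Y_\rho(H)\le(\lambda+1)\,u_{\rho,t}\,\xi_H .\tag{6}$$

**Proposition 1.** *The program (4)–(6) has at most $(n/\epsilon)^{2^{\mathrm{poly}(1/\epsilon)}}$ variables and constraints. It is feasible, and its optimum is at least $V^*-\epsilon$.*

*Proof.* See Appendix E. ∎

### B. Rounding with an error independent of the depth

**Proposition 2.** *Given a feasible solution of (4)–(6) with objective value $V_{\rm LP}$, one can deterministically compute, in time polynomial in the sizes of the program and the solution, a layout whose value $V$ and loads $X_\rho$ satisfy*
$$V-\sum_\rho(X_\rho-\mu_\rho)^+\ge V_{\rm LP}-\epsilon .$$

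*Proof.* We choose a random history $H_Q$ at every cell $Q$, from the top down. At $\Omega$, choose $H$ with probability $\xi_H$. Given the history $H$ at a cell, each child independently chooses an extension $H'$ with probability $\xi_{H'}/\xi_H$. By (4) this is well defined, and each $H$ is chosen with probability $\xi_H$. Hence $\mathbb EV=V_{\rm LP}$.

*Variance of one load.* Fix a resource $\rho$ with home $R$ of level $g$. Let $\mathcal F_t$ consist of all choices at levels up to $g+t$, and put $Z_t=\mathbb E[X_\rho\mid\mathcal F_t]$.

For a cell $Q\subseteq R$ of level $g+t$, the expected load of $\rho$ from $Q$ and its subcells, given $\mathcal F_t$, is
$$D_Q=Y_\rho(H_Q)/\xi_{H_Q}.$$
Thus $Z_t$ is the load from levels less than $g+t$, plus the sum of $D_Q$ over these cells. We have $Z_{L-g}=X_\rho$, and (5) gives $Z_0\le\mu_\rho$ always.

Let $t\ge1$ and condition on $\mathcal F_{t-1}$. The load from levels less than $g+t$ is now fixed, and so are the labels $\lambda=\lambda_\rho(Q)$. The variables $D_Q$ are independent. By (6), each satisfies $0\le D_Q-\lambda u_{\rho,t}\le u_{\rho,t}$. Therefore
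$$\mathrm{Var}(D_Q\mid\mathcal F_{t-1})\le\mathbb E\big[(D_Q-\lambda u_{\rho,t})^2\mid\mathcal F_{t-1}\big]\le u_{\rho,t}\,\mathbb E[D_Q\mid\mathcal F_{t-1}].$$
Summing over $Q$ and taking expectations gives
$$\mathbb E(Z_t-Z_{t-1})^2\le u_{\rho,t}\,\mathbb EZ_t\le u_{\rho,t}\,\mu_\rho .$$
Write $Z_\rho$ for $Z_0$. Martingale increments are orthogonal, so
$$\mathbb E(X_\rho-Z_\rho)^2\le\mu_\rho\sum_{t\ge1}u_{\rho,t}=2\eta^2\mu_\rho^2 .\tag{7}$$

*All resources together.* Define
$$\Phi=V-\sum_\rho\Big(\eta\mu_\rho+\frac{(X_\rho-Z_\rho)^2}{4\eta\mu_\rho}\Big).$$
By the AM–GM inequality, each summand is at least $|X_\rho-Z_\rho|$, which is at least $(X_\rho-\mu_\rho)^+$. By (7),
$$\mathbb E\Phi\ge V_{\rm LP}-\tfrac32\eta M\ge V_{\rm LP}-\epsilon .$$
It remains to find an outcome with $\Phi\ge\mathbb E\Phi$.

*Derandomization.* Ignore the histories with $\xi_H=0$. The quantities $V$, $X_\rho$ and $Z_\rho$ are linear in the indicators of the chosen histories, so $\Phi$ is quadratic in them.

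Suppose two histories $H,H'$ have the same prefix $H''$ at the smallest cell containing both of their cells. Then they are chosen together with probability $\xi_H\xi_{H'}/\xi_{H''}$. Otherwise they are never chosen together. So $\mathbb E\Phi$ is computable in polynomial time.

Fixing the history of a cell whose ancestors are already fixed leaves a process of the same form, with rescaled variables in that subtree. We can therefore fix the histories from the top down without decreasing the conditional expectation of $\Phi$. ∎

### C. The deployment algorithm

**Algorithm 1: Deployment of heterogeneous UAVs**

**Input:** the UAVs, the target, a deadline $T$, a budget $\Gamma$, and $\epsilon$.

1. For each of the $4^{Ld}$ shifts in Lemma 2(b):
   1. Compute the types, homes and tariffs.
   2. Select the subfleet $S$ by Lemma 3, and form the groups.
   3. Solve (4)–(6), and round the solution by Proposition 2.
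   4. Convert the layout into an assignment by Lemma 4.
2. Keep an assignment of largest value.
3. Return the deployment that Lemma 2(a) gives for it.

**Theorem 2.** *Fix $d$. Given any instance of Section III, rationals $T,\Gamma>0$ and $\epsilon\in(0,1/4]$, a deterministic algorithm computes a deployment and a rational number $\hat V$ such that*
$$\max_{i\in I}T_i(y_i)\le(1+\epsilon)T,\qquad\sum_{i\in I}T_i(y_i)\le(1+\epsilon)\Gamma,\qquad \mathrm{cov}\ge\hat V\ge\mathrm{OPT}(T,\Gamma)-\epsilon .$$
*Its running time is $(n/\epsilon)^{2^{\mathrm{poly}(1/\epsilon)}}$ times a polynomial in the input length.*

*Proof.* For every shift, Propositions 1 and 2 give a layout with
$$V-\sum_\rho(X_\rho-\mu_\rho)^+\ge V^*-2\epsilon .$$
Since $V\le1$ and $V^*\ge0$, the load of the budget exceeds its capacity by at most $2$. The cost is therefore at most $1+4\epsilon$. Lemma 4 gives an assignment of cost at most $1+4\epsilon$ and value at least $V^*-3\epsilon$.

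Now take the shift and the assignment of Lemma 2(b). Applying Lemma 3 and trimming gives a layout that respects all capacities. For this shift, $V^*\ge2^{-d}\mathrm{OPT}(T,\Gamma)-O(\epsilon)$.

Let $V'$ be the value of the assignment kept in Step 2, and put $\hat V=2^dV'-2d\epsilon$. Lemma 2(a) gives all the stated inequalities with $O(\epsilon)$ in place of $\epsilon$. Running Algorithm 1 with an accuracy smaller by a factor depending on $d$ gives them as stated. The running time follows from Proposition 1. ∎

**Corollary 1.** *Fix $d$ and $\epsilon>0$, and let $\alpha$ be an attainable rational coverage level. In deterministic polynomial time one can compute*

- *a deployment with coverage at least $\alpha-\epsilon$ and maximum delay at most $(1+\epsilon)T^*(\alpha)$;*
- *a deployment with coverage at least $\alpha-\epsilon$ and total delay at most $(1+\epsilon)\Gamma^*(\alpha)$.*

*Proof.* Let $I_0=\{i:h_i=0,\ x_i\in A\}$. Choose a rational $t_0>0$ of polynomial length such that $2t_0<T_i(\bar x_i)$ for $i\notin I_0$, and $2t_0\le\epsilon r_i/v_i$ for $i\in I_0$.

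For $t=t_0,(1+\epsilon)t_0,(1+\epsilon)^2t_0,\dots$, apply Theorem 2. Use $(T,\Gamma)=(t,nt)$ for min-max and $(T,\Gamma)=(t,t)$ for min-sum. Stop at the first run with $\hat V\ge\alpha-\epsilon$. Every run in which $t$ is at least the optimum in (1) succeeds. That optimum is at most $n\max_i\max_{y\in A}T_i(y)$, so there are polynomially many runs.

If the successful run is not the first, then $t/(1+\epsilon)$ is below the optimum. The delay is then at most $(1+\epsilon)^2$ times the optimum.

If the first run succeeds, it uses only UAVs of $I_0$ and moves each by at most $\epsilon r_i$. Place these UAVs at their initial locations instead, at zero delay. Since $B(x_i,r_i)\supseteq B(y_i,(1-\epsilon)r_i)$, Lemma 1 bounds the extra loss of coverage by $d\epsilon$. Rescaling $\epsilon$ completes the proof. ∎

## VII. Conclusion

For arbitrarily heterogeneous UAVs and a box target in fixed dimension, full and almost full coverage behave very differently. With full coverage, neither delay objective has a constant-factor approximation unless P = NP, even with a constant-factor increase of the radii. With any fixed positive outage, both have polynomial-time approximation schemes that use the original radii.

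We do not know whether the exponent of $n$ can be made independent of $\epsilon$, or whether the deadline can be met exactly. Our exchange arguments rely on volume, so they also leave open the case of a finite set of users.

## Appendix A: Proof of Theorem 1

The following problem is NP-hard ([17]; see [16, Theorem 2.1]). We are given a rooted tree whose leaves all have depth $q$. We must decide whether one can select at most one vertex at each depth $1,\dots,q$ so that every root-to-leaf path contains a selected vertex.

**Embedding the leaves.** Number the vertices $1,\dots,\nu$, and put $\Lambda=20C\nu$. For a leaf $u$, let $\gamma_t(u)$ be the number of the vertex at depth $t$ on its path. Define
$$z_u=\Big(\sum_{t=1}^q\gamma_t(u)\Lambda^{-t},0,\dots,0\Big)\in A,\qquad r_t=4\nu\Lambda^{-t-1}.$$
Let $\mathcal Z$ be the set of all points $z_u$.

If $\gamma_t(u)=\gamma_t(u')$, then
$$\|z_u-z_{u'}\|\le2\nu\Lambda^{-t-1}=r_t/2.\tag{8}$$
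Otherwise the two paths first differ at a depth $t'\le t$, and
$$\|z_u-z_{u'}\|\ge\Lambda^{-t'}-2\nu\Lambda^{-t'-1}\ge\Lambda^{-t}/2>2Cr_t .\tag{9}$$

**Subdividing the target.** Starting from $A$, process a closed dyadic cube $J$ of side $\zeta$ as follows.

- If $\mathrm{dist}(J,\mathcal Z)>2Cd\zeta$, call $J$ *far* and stop.
- Otherwise, if $(2C+1)d\zeta\le r_q/2$, stop. Every point of $J$ is then within $r_q/2$ of $\mathcal Z$.
- Otherwise, split $J$ into $2^d$ cubes and process them.

There are $O(q\log\Lambda)$ scales, and $O(\nu C^d)$ cubes are split at each scale. The construction is therefore polynomial.

**The UAVs.** Let $n$ be $q+1$ plus the number of far cubes.

- For $t=1,\dots,q$, a *fast* UAV starts at the origin, with radius $r_t$, altitude $1$ and speed $(d+1)n$. It reaches any position above $A$ within time $1/n$.
- For each far cube of side $\zeta$, a *slow* UAV starts at its center, with radius $r=d\zeta$, altitude $r/n$ and speed $r$. By climbing vertically it covers its cube at time $1/n$.
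- One further UAV starts at the origin, with radius $d$, altitude $C+1$ and speed $1$. It only ensures that full coverage is always attainable.

Suppose the required vertices exist. For a selected vertex at depth $t$, send fast UAV $t$ to $z_u$ for some leaf $u$ in its subtree. By (8), the fast UAVs cover all points within $r_q/2$ of $\mathcal Z$. The slow UAVs climb vertically and cover the rest of $A$. The total delay is at most $1$.

Conversely, suppose a deployment has maximum delay at most $C$ and covers $A$ after enlargement by $C$. It does not use the last UAV. A slow UAV of radius $r$ moves at most $Cr$ and has enlarged radius $Cr$. It started more than $2Cr$ from $\mathcal Z$, so it covers no point of $\mathcal Z$.

The fast UAVs therefore cover $\mathcal Z$. By (9), the leaves covered by fast UAV $t$ share their vertex at depth $t$. Selecting these vertices solves the tree instance. ∎

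## Appendix B: Proofs of Lemmas 1 and 2

*Proof of Lemma 1.* Let $F$ be the covered part of $A$. For $z\in F$, let $i(z)$ be the least index minimizing $\|z-y_i\|^2-r_i^2$. This minimum is nonpositive, so $z$ lies in ball $i(z)$. Adding the minimality inequalities for two points $z,z'$ gives
$$\langle y_{i(z)}-y_{i(z')},z-z'\rangle\ge0 .$$

The map $\psi(z)=(1-\epsilon)z+\epsilon y_{i(z)}$ therefore satisfies
$$\langle\psi(z)-\psi(z'),z-z'\rangle\ge(1-\epsilon)\|z-z'\|^2,$$
so it is injective. It is a homothety of ratio $1-\epsilon$ on each of finitely many measurable pieces. Hence $|\psi(F)|=(1-\epsilon)^d|F|\ge|F|-d\epsilon|A|$. The image lies in the shrunken balls, and it lies in $A$ by convexity. ∎

*Proof of Lemma 2(a).* Suppose UAV $i$ has a slot with pixel $P$, lying in zone $Z$. Let $y_i$ be the point of the box $\overline P\cap A_i$ nearest to $x_i$. The ball $B(y_i,r_i)$ contains the slot's region.

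If $Z=P$, then $T_i(y_i)=t_i(Z)$. Otherwise $g_i+c<\ell_i+b$. This implies $g_i<\ell_i$ and thus $g_i=\mathrm{lev}(w_i)$. By (F2), $Z$ then has diameter at most $\theta w_i$. In both cases,
$$T_i(y_i)\le t_i(Z)+\theta\tau_i\le\min\{(1+\epsilon)T,\ \Gamma p_i(P)m_i\}.$$
This proves both delay bounds.

If $y_i\notin A$, we leave UAV $i$ on the ground. In that case $y_i^{(j)}\notin[0,a_j]$ for some axis $j$ cut at level $\ell_i$, and (F1) gives $r_i<\epsilon a_j$. The lost part of $A$ lies within $\epsilon a_j$ of a facet orthogonal to axis $j$. All such strips together form at most a fraction $2d\epsilon$ of $A$. ∎

*Proof of Lemma 2(b).* Choose the shift uniformly among those allowed.

*A separation bound.* Let two points of $A$ be at distance at most $w$, where $\mathrm{lev}(w)\le L$. At level $\mathrm{lev}(w)$, a cut axis $j$ has side $\zeta>w/\epsilon$, and $a_j/\zeta$ is an integer power of two between $1$ and $2^L$. So $\sigma_j$ is uniform modulo $\zeta$ on the multiples of $4^{-L}a_j$. Axis $j$ separates the two points with probability at most
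$$(w+4^{-L}a_j)/\zeta\le\epsilon+2^{-L}\le2\epsilon .$$
The points thus lie in different cells of level $\mathrm{lev}(w)$ with probability at most $2d\epsilon$.

*Small UAVs.* Take a deployment attaining $\mathrm{OPT}(T,\Gamma)$. The set $B(y_i,r_i)\cap A$ fits in a box with sides $\min\{2r_i,a_j\}$. By (F1), its volume is at most $2^{-\ell_i}$. Removing all UAVs with $\ell_i>L$ therefore loses volume at most $\epsilon$. By Lemma 1, shrinking the remaining radii by the factor $1-\epsilon$ loses at most $d\epsilon$ more.

*Choice of the shift.* Let $P_i$ be the cell of level $\ell_i+b$ containing $y_i$. Put
$$g_i'=\mathrm{lev}(\max\{\|y_i-\bar x_i\|,r_i\})\le L,$$
which does not depend on the shift. Call $i$ *separated* if $y_i$ and $\bar x_i$ lie in different cells of level $g_i'$.

Let $z\in A$ lie in a shrunken ball, and let $i$ be the first such UAV. With probability at least $1-4d\epsilon$, UAV $i$ is not separated, and $z$ and $y_i$ share a cell of level $\ell_i$. In that event $z\in U_i(P_i)$, since pixels have diameter at most $\epsilon r_i/2$. Fix a shift for which the exceptional points $z$ have volume at most $4d\epsilon$, and remove the separated UAVs.

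*Costs.* Also remove the UAVs with $T_i(y_i)>\tau_i$. Each has $m_i<\epsilon T_i(y_i)/\Gamma$, so their regions have total volume at most $\epsilon$.

For every remaining UAV, projection onto $A$ gives $\|y_i-\bar x_i\|\le\|y_i-x_i\|\le w_i$. Hence $g_i\le g_i'$ and $y_i\in R_i$. The zone $Z$ containing $y_i$ has $t_i(Z)\le T_i(y_i)\le\tau_i$. Its tariff is thus finite, and
$$p_i(P_i)m_i\le\frac{T_i(y_i)+\theta\tau_i}\Gamma+\frac{\epsilon m_i}K\le\frac{T_i(y_i)}\Gamma+\frac{2\epsilon m_i}K .$$
Give each remaining UAV its slot at $P_i$, and trim. By (3), the cost is at most $1+2\epsilon$. The total volume lost is $O(\epsilon)$. ∎

## Appendix C: Proof of Lemma 3

The *rate* of a permitted pair of a UAV $i$ and a slot is its cost divided by the volume of its region, namely $p_i(P)m_i/|U|$. The factor $m_i/|U|$ is a ratio of positive integers not exceeding $K$. So there is a constant number of possible rates. Put $N=b(K/\epsilon+1)$.

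**One round.** A round reserves UAVs for pairs $(s,\pi)$, where $s$ is a slot and $\pi$ is a rate. A cell is *$\pi$-marked* if one of its slots has been reserved at rate $\pi$ in this round.

For a cell $Q$ of level $\ell$, let $E_\pi(Q)$ be the set of its points lying in fewer than $N$ $\pi$-marked cells of level at least $\ell+b$. Call $Q$ *$\pi$-rich* if $|E_\pi(Q)|\le\epsilon|Q|/K$.

The round scans the available UAVs by nonincreasing level. Richness at a level is therefore settled before that level is scanned. For UAV $i$, look for a permitted slot $s$, of rate $\pi$ say, such that $(s,\pi)$ is not yet reserved and the cell of $s$ is not $\pi$-rich. If there is such a slot, reserve $i$ for one such pair.

We perform $K/\epsilon$ rounds. Each starts with no marks and uses only the UAVs not reserved earlier. Let $S_j$ be the set reserved in round $j$, and let $S=\bigcup_jS_j$.

**The mass of $S$.** Fix a round and a rate $\pi$. Every $\pi$-marked cell $Q$ has $|E_\pi(Q)|>\epsilon|Q|/K$.

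A point belongs to $E_\pi(Q)$ for at most $N+b$ marked cells $Q$. Indeed, if the largest of them has level $\ell$, then at most $b$ have level less than $\ell+b$, and fewer than $N$ have level at least $\ell+b$. Hence
$$\sum_{Q\ \pi\text{-marked}}|Q|\le K(N+b)/\epsilon .$$
A marked cell $Q$ accounts for a constant number of reservations at rate $\pi$, each of mass at most $|Q|$. Summing over rates and rounds shows that $S$ has constant mass.

**The exchange.** Trim the given assignment. By (3), there is a round $j$ such that the assigned UAVs in $S_j$ have mass at most $\epsilon$. Remove these UAVs from the assignment. This loses volume at most $\epsilon$ and frees all of $S_j$. Keep the assigned UAVs of $S_1\cup\dots\cup S_{j-1}$. From now on, marks and reservations refer to round $j$.

Consider any other pair $(i,s)$ of the assignment. Let $\pi$ be its rate, $Q$ its cell, $\ell$ its level and $F$ its fresh part in the trimmed assignment. UAV $i$ was scanned in round $j$ and was not reserved, so there are two cases.

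*Case 1: $(s,\pi)$ was reserved for another UAV.* We use that UAV in slot $s$, at the same cost.

*Case 2: otherwise $Q$ is $\pi$-rich.* We fill $F$ as follows. Scan the $\pi$-marked cells of level at least $\ell+b$ inside $F$, by nondecreasing level. *Use* a cell if it is disjoint from all regions placed so far in this filling. In a used cell, place one UAV reserved there at rate $\pi$, in its reserved slot.

The placed regions are disjoint subsets of $F$. They cost at most $\pi|F|$ in total, which is at most the cost of $(i,s)$.

To bound the uncovered part, let $F_t$ be the set of points lying in at least $t$ used cells. The region placed in a used cell fills at least a fraction $1/K$ of it, and all smaller used cells avoid that region. Thus $|F_{t+1}|\le(1-1/K)|F_t|$.

Suppose $z\in F\setminus E_\pi(Q)$ stays uncovered. Since $F$ is a union of pixels of $Q$, the point $z$ lies in at least $N$ scanned cells. If such a cell was not used, it meets a region placed in a used cell containing it. That used cell is fewer than $b$ levels higher, since otherwise the region would contain the scanned cell and hence $z$.

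Each used cell containing $z$ therefore accounts for at most $b$ scanned cells containing $z$. So $z\in F_{N/b}$, and the uncovered part of $F$ has volume at most
$$\epsilon|Q|/K+(1-1/K)^{K/\epsilon}|F|\le\epsilon|Q|/K+\epsilon|F|.$$
By (3) and the disjointness of the fresh parts, these losses sum to at most $2\epsilon$.

It remains to check that no UAV of $S_j$ is used twice. Each is reserved for a single slot. The slots in Case 1 are distinct, and different fillings take place in disjoint fresh parts. A slot in Case 1 has a nonempty fresh part of its own, so its cell cannot lie inside the fresh part of another slot. The result is therefore an assignment, and the total loss is at most $3\epsilon$. ∎

## Appendix D: Proof of Lemma 4

Write $e_G=(X_G-\mu_G)^+$.

In an exact group, every UAV can serve every request at the stated cost, and all masses are equal. We serve as many requests as possible. The unserved requests have total mass $e_G$.

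Now fix a pool with mass $\mu$, tariff $p$ and home level $g$. Let $G_1,\dots,G_q$ be its mixed groups in order of increasing level. Each has mass at most $(\delta+\delta^2)\mu$, and each except possibly the last has mass at least $\delta\mu$. Within a mixed group, every level has mass at most $\delta^2\mu$.

We drop the requests to the last two mixed groups, or to all of them if $q\le2$. This loses volume at most $4\delta\mu$ plus the sum of $e_G$ over these groups.

**Filling.** For $j\le q-2$, let $F$ be the union of the regions requested from $G_j$. Let $\ell^*$ be the largest level in $G_j$. Then $F$ is a union of cells of level $\ell^*+b$, and
$$|F|\le(\delta+\delta^2)\mu+e_{G_j}.$$

We fill $F$ with UAVs of $G_{j+1}$. Ignore those of level less than $\ell^*+b$, whose total mass is at most $b\delta^2\mu$. Take the others by nondecreasing level. For UAV $i$, find a cell of level $\ell_i$ inside $F$ that is disjoint from the regions placed so far in this filling. Give $i$ a slot of that cell whose region has volume exactly $m_i$. Stop if there is no such cell.

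**Uncovered volume.** If the procedure places all these UAVs, it covers volume at least $\delta\mu-b\delta^2\mu$. The uncovered part of $F$ then has volume at most $e_{G_j}+(b+1)\delta^2\mu$.

Suppose instead that it stops at level $\ell$. Every cell of level $\ell$ in $F$ then meets a placed region. If that region was placed at level at most $\ell-b$, it contains the cell. So all uncovered points of $F$ lie in the cells of the UAVs placed at levels $\ell-b+1,\dots,\ell$. By (2), these cells have total volume at most $Kb\delta^2\mu$.

In both cases the loss is at most $e_{G_j}+2Kb\delta^2\mu$.

**Cost.** All light levels are at least $g+c$, so $p$ is constant on the cell of every slot involved. In particular, $p$ is finite on $F$, and the new slots are permitted.

A request with region $U$ costs at least $\int_Up$. The requests to $G_j$ thus cost at least $\int_Fp$. A newly placed UAV with region $U$ costs exactly $\int_Up$, and the new regions are disjoint subsets of $F$. Hence the cost does not increase.

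**Total loss.** Each mixed group supplies at most one filling, so no UAV is used twice. A pool has at most $1/\delta$ fillings. Apart from the terms $e_G$, it therefore loses at most
$$4\delta\mu+2Kb\delta\mu\le6Kb\delta\mu=\epsilon\mu/M .$$
The masses of the pools sum to at most $M$, which proves the lemma. ∎

## Appendix E: Proof of Proposition 1

**Size.** Fix a cell. We encode each history at this cell as a string, plan by plan.

- A request of weight $t+1$ is written as $t$ blanks followed by one symbol. The symbol names the slot within its cell and the group within its home.
- Each unit of a label whose home is $t$ levels above the child is written as $t-1$ blanks followed by one symbol of a second kind. The symbol names the child and the resource within its home.
- An end symbol closes each plan.

The alphabet has constant size, and the string determines the history. Its length is at most $W+L+1$, which is a constant times $L$. There are fewer than $2^{L+1}$ cells of level at most $L$, so the number of histories is at most $(n/\epsilon)^{2^{\mathrm{poly}(1/\epsilon)}}$. Each history contributes $O(kL)$ constraints.

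**Value.** Take a trimmed layout of value $V^*$ that respects all capacities. Let $X_\rho(Q)$ be its load on $\rho$ from $Q$ and the subcells of $Q$. Give each cell the plan consisting of its requests and the labels
$$\lambda_\rho(Q')=\lfloor X_\rho(Q')/u_{\rho,t}\rfloor,\tag{10}$$
where $Q'$ is $t$ levels below the home of $\rho$.

For a uniformly random point of $\Omega$, the expected total weight of the plans on its path is $\sum_Q|Q|\cdot\mathrm{weight}(\text{plan of }Q)$. Each request has weight at most $L+1$. By (3), the requests contribute at most $(L+1)K$ to this sum.

Consider a resource $\rho$ with home $R$. Its labels $t$ levels below $R$ sum to at most $\mu_\rho/u_{\rho,t}=\eta^{-2}(3/2)^t$. They belong to plans of cells of volume $2^{1-t}|R|$. The labels of $\rho$ therefore contribute at most
$$\sum_{t\ge1}2^{1-t}|R|\;t\,\eta^{-2}(3/2)^t=\frac{2|R|}{\eta^2}\sum_{t\ge1}t\,(3/4)^t=\frac{24|R|}{\eta^2}.$$
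Summed over all resources, the volumes of the homes total at most $k(L+1)$. The expected weight of a path is thus at most $\epsilon W$.

Call a cell *overweight* if the plans from $\Omega$ down to and including that cell have total weight above $W$. Subcells of an overweight cell are overweight. By Markov's inequality, the union of the overweight cells has volume at most $\epsilon$.

Delete all requests in overweight cells. This loses value at most $\epsilon$. Recompute the labels by (10). No plan gains weight, and the plans of the overweight cells now have weight zero. Every path therefore has weight at most $W$, so the plans define a history at every cell.

Set $\xi_H=1$ for these histories and $\xi_H=0$ for all others. Then (4) holds by construction, (5) holds because the capacities are respected, and (6) holds by (10). The objective equals the value of the remaining layout, which is at least $V^*-\epsilon$. ∎
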